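\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\proof{{\it Proof.\ }}
\def\qed{\hfill$\Box$\medskip}
\def\bS{{\bf S}}
\def\cI{{\cal I}}
\def\cP{{\cal P}}
\def\lest{\le_{\rm st}}
\def\ltst{<_{\rm st}}

\begin{document}

\title{\LARGE\bf Uniqueness of Stationary Equilibria in Binary Action Mean Field Games with Monotone Kernels and Increasing Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary equilibria of discounted mean field games in which a player has a state in $[0,1]$ and two actions. Huang and Ma proved uniqueness when effort resets the state to zero and the cost has a product form. We remove both restrictions. Our kernels are weakly continuous and stochastically increasing, the gain from effort is nonnegative and increases with the state, and the uncontrolled chain has one invariant distribution. The cost is continuous and strictly increasing in the state. If it has strictly increasing differences in the state and the population distribution, there is exactly one equilibrium distribution, even when randomized policies are allowed. For interaction through the mean, this condition is also necessary for uniqueness over all such kernels and all effort costs. Under resetting control a weaker condition, which involves the discount factor, is sufficient. It is necessary in the same sense if uniqueness must also survive every increasing rescaling of the mean. The uniqueness theorem fails for three actions.
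\end{abstract}

\section{Introduction}

Mean field game theory \cite{HMC06,LL07} replaces a game among many small players by a control problem for one player and a consistency condition for the population. In discrete time Markov models, stationary equilibria exist under general continuity and compactness assumptions \cite{JR88}. Uniqueness is harder to obtain. The best known tool is the monotonicity condition of Lasry and Lions \cite{LL07}. For stationary discounted models, Light and Weintraub \cite[Theorem 1]{LW22} give a different criterion, which requires the closed-loop kernel to be stochastically increasing in the player's state. This requirement typically fails in models of maintenance, security investment or vaccination. There a player in a bad state makes an effort, and so overtakes a player in a moderate state who waits.

Huang and Ma \cite{HM17} introduced a game of this kind. The state $x\in[0,1]$ moves to $x+(1-x)\xi$, with $\xi$ random, unless the player pays to reset it to $0$. The risk cost is $R_1(x)R_2(z)$, where $z$ is the population mean and both factors are strictly increasing. When $\xi$ has a positive density, they prove that there is at most one stationary equilibrium in threshold policies \cite[Theorem 7]{HM17}. In \cite[Corollary 1]{HM19} they extend this to a class of strictly stochastically increasing kernels that have positive densities and never decrease the state, and they add existence under a lower bound on the effort cost. To our knowledge this is the strongest result available for the model. Both papers use the product form to turn a change of $z$ into a change of the effort cost, and both use regeneration at $0$ to compare stationary means.

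This paper proves uniqueness without either device, and identifies the costs for which it holds. We allow two general weakly continuous, stochastically increasing kernels. We assume that the gain from effort is nonnegative and increases with the state, and that the uncontrolled chain has one invariant distribution. Effort may therefore fail or repair only part of the damage, the state may improve by itself, and no density is needed. The cost is continuous, strictly increasing in the state, and may depend on the whole population distribution. Theorem \ref{thm:main} shows that strictly increasing differences of the cost give exactly one equilibrium distribution, for every positive effort cost and among all randomized stationary policies.

For interaction through the mean we also prove converses. Strictly increasing differences are necessary if uniqueness is to hold for all admissible kernels and effort costs (Theorem \ref{thm:nec1}). Under resetting control less is needed. Let $\rho$ be the discount factor, and let $f(x)$ be the change in the cost at $x$ caused by a rise of the mean field. It suffices that
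$$
f(y)>f(0)\quad (y>0),\qquad f(y)\ge \rho f(x)+(1-\rho)f(0)\quad (x\le y).
$$
This condition is necessary if uniqueness is to hold for all admissible resetting models, all effort costs and all increasing rescalings of the mean (Theorem \ref{thm:nec2}). Positive externalities, in terms of which \cite{HM17,HM19} interpret their hypothesis, are by themselves neither necessary nor sufficient. All our results concern stationary equilibria, and the converses concern classes of kernels rather than any one fixed kernel.

The proofs rest on one construction. Under a threshold policy the closed-loop operator has a jump at the threshold. Removing the jump by a rank one correction gives an operator that need not be Markov but does preserve increasing functions. It shows both how the best response depends on the cost and how the invariant distribution depends on the threshold.

Several ingredients are borrowed. Our kernel assumption is of the standard type used to obtain monotone optimal policies \cite[Sections 4.7 and 6.11]{P94}; see also \cite[Section 5.2]{AM22}. Increasing differences are the basic hypothesis of monotone comparative statics \cite{T98}. The indifference price in Section \ref{sec:price} is Whittle's index \cite{W88}, whose existence for restart and threshold models is studied in \cite{AM22,NM20}. What we need is a formula displaying its dependence on the cost. The existence proof follows the fixed point method of \cite{JR88}, and the plan of deducing uniqueness from two comparison theorems is that of \cite{HM17}. For diffusions restarted at a fixed point, Christensen, Neumann and Sohr \cite[Lemma 7.4]{CNS21} order the stationary distributions by the threshold. They also prove uniqueness for a long-run average harvesting game with a product payoff \cite[Theorem 4.2]{CNS21}.

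Section \ref{sec:model} describes the model, and Section \ref{sec:se} analyzes the best response. Existence is proved in Section \ref{sec:ex}, uniqueness in Section \ref{sec:uni}, and the converses in Section \ref{sec:nec}. Section \ref{sec:con} gives closing remarks. The appendices contain the technical proofs and two counterexamples.

\section{The Markov Decision Process Model}
\label{sec:model}

Let $\bS=[0,1]$, and let $\cP$ be the set of probability measures on $\bS$ with the weak topology. Write $\mu(f)=\int f\,d\mu$ and $\bar\mu=\int x\,\mu(dx)$. The space $C(\bS)$ has the supremum norm. Increasing means nondecreasing, and $\cI$ denotes the set of continuous increasing functions on $\bS$.

We write $\mu\lest\nu$ if $\mu(f)\le\nu(f)$ for all $f\in\cI$, and $\mu\ltst\nu$ if in addition $\mu\ne\nu$. If $\mu\lest\nu$, the quantile coupling gives random variables $X\le Y$ with laws $\mu$ and $\nu$. Hence $\mu(f)\le\nu(f)$ for every increasing $f$, continuous or not, and
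\begin{equation}\label{strict}
\mu\ltst\nu \ \mbox{ and $f$ strictly increasing}\quad\Longrightarrow\quad \mu(f)<\nu(f).
\end{equation}

\subsection{The system dynamics}

There are $N$ identical players. Player $i$ has state $x_t^i\in\bS$ and chooses $a_t^i\in{\bf A}=\{a_0,a_1\}$, where $a_0$ is inaction and $a_1$ is effort. Given the current states and actions, the players move independently according to
$$
P(x_{t+1}^i\in B\,|\,x_t^i=x,\ a_t^i=a_k)=Q_k(B|x),\qquad k=0,1.
$$
Put $Q_kf(x)=\int f(y)Q_k(dy|x)$ and $\Delta=Q_0-Q_1$. Thus $\Delta f(x)$ is the expected reduction of $f$ obtained by effort at $x$. We assume the following.

\medskip
(A1) $Q_0$ and $Q_1$ map $C(\bS)$ into itself. For every $f\in\cI$ we have $Q_1f\in\cI$, $\Delta f\in\cI$ and $\Delta f\ge0$.

(A2) $Q_0$ has exactly one invariant probability measure.
\medskip

We speak of a {\it resetting model} if $Q_1(\cdot|x)=\delta_0$ for all $x$. In that case (A1) says only that $Q_0$ is weakly continuous and stochastically increasing.

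A resetting model is called {\it regular} if it satisfies the kernel assumption (A3) of \cite{HM19}. This means that $Q_0$ is weakly continuous and preserves strictly increasing functions, $Q_0([x,1]|x)=1$, $Q_0(\cdot|x)$ has a positive density on $(x,1)$ for $x<1$, and $\inf_xQ_0([1-\delta,1]|x)>0$ for $0<\delta<1$. Regular models satisfy (A1). They also satisfy (A2), since the uncontrolled state rises strictly from every $x<1$, so that only $\delta_1$ is invariant. The model of \cite[Theorem 7]{HM17} is regular.

\begin{example}\label{ex:repair}
{\rm Let $Q_0$ be weakly continuous and stochastically increasing. Let $Q_1(\cdot|x)$ be the law of $Y\wedge Z$, where $Y$ has law $Q_0(\cdot|x)$ and $Z\in\bS$ is an independent repair level with a fixed law. For $f\in\cI$ put $g(y)=Ef(y\wedge Z)$. Then $g\in\cI$, $f-g\in\cI$ and $f-g\ge0$. Since $Q_1f=Q_0g$ and $\Delta f=Q_0(f-g)$, (A1) holds. Taking $Z\in\{0,1\}$ gives a reset that succeeds only with some probability.}
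\end{example}

\subsection{The individual costs}

Let $\mu_t^{(N)}$ be the empirical distribution of the states. The cost of player $i$ is
$$
J_i=E\sum_{t=0}^\infty\rho^t\big[R(x_t^i,\mu_t^{(N)})+\gamma1_{\{a_t^i=a_1\}}\big],
$$
with discount factor $\rho\in(0,1)$ and effort cost $\gamma>0$.

\medskip
(A3) $R$ is continuous on $\bS\times\cP$, and $R(\cdot,\mu)$ is strictly increasing for every $\mu$.
\medskip

Assumptions (A1)--(A3) are in force throughout Sections \ref{sec:se}--\ref{sec:uni}.

\section{The Stationary Equations}
\label{sec:se}

\subsection{The stationary form}

In the stationary mean field model, $\mu_t^{(N)}$ is replaced by a fixed $\mu\in\cP$. With $r=R(\cdot,\mu)$, the value function solves
\begin{equation}\label{dp}
V=r+\min\{\rho Q_0V,\ \rho Q_1V+\gamma\}.
\end{equation}
Denote the advantage of effort by $D=\rho\Delta V-\gamma$.

A {\it policy} is a Borel function $p:\bS\to[0,1]$, where $p(x)$ is the probability of choosing $a_1$ at $x$. It is a {\it best response} to $r$ if it attains the minimum in \eqref{dp}, that is, if $p=1$ on $\{D>0\}$ and $p=0$ on $\{D<0\}$. Its closed-loop operator is
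$$
P_pf=Q_0f-p\,\Delta f=Q_1f+(1-p)\Delta f.
$$
We call $\pi\in\cP$ {\it invariant} for $p$ if $\pi(P_pf)=\pi(f)$ for all $f\in C(\bS)$. The number $\pi(p)$ is then the {\it effort rate}.

\begin{defn}
A pair $(p,\pi)$ is a stationary equilibrium if $p$ is a best response to $R(\cdot,\pi)$ and $\pi$ is invariant for $p$. We then call $\pi$ an equilibrium distribution.
\end{defn}

For $\theta,q\in[0,1]$, the {\it threshold policy} $(\theta,q)$ equals $0$ on $[0,\theta)$, $q$ at $\theta$, and $1$ on $(\theta,1]$. The constant policies $1$ and $0$ are $(0,1)$ and $(1,0)$. Any two threshold policies are pointwise comparable.

\subsection{The value function for a fixed mean field}

For the rest of this section, $r\in\cI$ is strictly increasing.

\begin{lemma}\label{lem:V}
For every real $\gamma$, equation \eqref{dp} has a unique solution $V\in C(\bS)$. It is strictly increasing and depends continuously on $r$, and $D\in\cI$.
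\end{lemma}

\proof The right side of \eqref{dp} defines a contraction ${\cal L}$ of $C(\bS)$ with modulus $\rho$. Its fixed point is therefore unique, and is Lipschitz in $r$ with constant $1/(1-\rho)$. Since
$$
{\cal L}g=r+\rho Q_1g+\min\{\rho\Delta g,\gamma\},
$$
(A1) shows that ${\cal L}$ maps the closed set $\cI$ into $r+\cI\subset\cI$. Hence $V\in r+\cI$, and $D\in\cI$ by (A1). \qed

The set $\{D=0\}$ may be an interval, on which a best response is arbitrary. The next lemma shows that this freedom produces no additional invariant distributions.

\begin{lemma}\label{lem:red}
Let $p$ be a best response to $r$, and let $\pi$ be invariant for $p$. There is a threshold policy $\tilde p$ that is a best response to $r$, has $\pi$ as an invariant distribution, and satisfies $\pi(\tilde p)=\pi(p)$.
\end{lemma}

\proof See Appendix A. \qed

\subsection{The indifference price}
\label{sec:price}

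For $\theta\in\bS$ define a linear operator on $C(\bS)$ by
\begin{equation}\label{K}
K_\theta f(x)=Q_1f(x)+(\Delta f)(x\wedge\theta).
\end{equation}
If $p=(\theta,q)$, then $K_\theta f=P_pf+\Delta f(\theta)\,p$. So $K_\theta f$ is $P_pf$ with its jump at $\theta$ removed.

\begin{lemma}\label{lem:K}
Let $f\in\cI$.

i) $K_\theta f\in\cI$ and $f(0)\le K_\theta f\le f(1)$.

ii) $K_\theta^nf(1)-K_\theta^nf(0)\to0$ as $n\to\infty$.
\end{lemma}

\proof See Appendix A. \qed

For $f\in\cI-\cI$ define
\begin{equation}\label{W}
W_\theta(f)=\sum_{n=0}^\infty\rho^{n+1}(\Delta K_\theta^nf)(\theta).
\end{equation}
The series converges absolutely by Lemma \ref{lem:K}-i). The functional $W_\theta$ is linear and vanishes on constants. For $f\in\cI$ all terms are nonnegative, so $W_\theta(f)$ increases with $\rho$ and
\begin{equation}\label{Wpos}
W_\theta(f)\ge\rho\Delta f(\theta)\ge0,\qquad f\in\cI.
\end{equation}
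In a resetting model, $K_\theta$ is the Markov operator with kernel $Q_0(\cdot|x\wedge\theta)$, and $\Delta g(\theta)=K_\theta g(\theta)-g(0)$. Then \eqref{W} becomes
\begin{equation}\label{Wreset}
W_\theta(f)=\sum_{n=0}^\infty\rho^{n+1}\big[K_\theta^{n+1}f(\theta)-K_\theta^nf(0)\big],\qquad W_0(f)=\rho\,[Q_0f(0)-f(0)].
\end{equation}

\begin{lemma}\label{lem:W}
i) For every real $\gamma$ and every $\theta\in\bS$, the numbers $W_\theta(r)-\gamma$ and $D(\theta)$ are both positive, both zero, or both negative.

ii) The function $\theta\mapsto W_\theta(r)$ is continuous and increasing. In a regular resetting model it is strictly increasing.
\end{lemma}

\proof i) By \eqref{dp}, \eqref{K} and the monotonicity of $D$,
$$
V=r+\rho Q_1V+\gamma+\min\{D,0\},\qquad
\rho K_\theta V=\rho Q_1V+\gamma+\min\{D,D(\theta)\}.
$$
Therefore $r=V-\rho K_\theta V+e$, where $e=\min\{D,D(\theta)\}-\min\{D,0\}$. The series for $W_\theta(V-\rho K_\theta V)$ telescopes to $\rho\Delta V(\theta)=D(\theta)+\gamma$. Hence
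$$
W_\theta(r)-\gamma=D(\theta)+W_\theta(e).
$$
If $D(\theta)\ge0$, then $e\in\cI$ and $W_\theta(e)\ge0$. If $D(\theta)\le0$, then $-e\in\cI$ and $W_\theta(e)\le0$. This proves i).

ii) By i) and Lemma \ref{lem:V}, for every real $\gamma$ the set $\{\theta:W_\theta(r)>\gamma\}$ is an open upper subset of $\bS$, and $\{\theta:W_\theta(r)<\gamma\}$ is open. This gives monotonicity and continuity. In a regular model $D$ is strictly increasing, so each value $\gamma$ is taken at most once. \qed

Thus $p$ is a best response to $r$ if and only if, for all $x\in\bS$,
\begin{equation}\label{br}
p(x)>0\ \Rightarrow\ W_x(r)\ge\gamma,\qquad\quad p(x)<1\ \Rightarrow\ W_x(r)\le\gamma.
\end{equation}

\section{Existence Result}
\label{sec:ex}

We use the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB06}. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values.

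\begin{theorem}\label{thm:ex}
Under (A1)--(A3) there is a stationary equilibrium whose policy is a threshold policy.
\end{theorem}

\proof Let ${\cal M}$ be the convex, weakly compact set of probability measures $\lambda$ on $\bS\times{\bf A}$ such that
\begin{equation}\label{M}
\sum_{k=0}^1\int(Q_kf-f)(x)\,\lambda(dx,a_k)=0,\qquad f\in C(\bS).
\end{equation}
Let $D_\mu$ be the advantage function for $r=R(\cdot,\mu)$. Set $g_\mu(x,a_0)=\max\{D_\mu(x),0\}$ and $g_\mu(x,a_1)=\max\{-D_\mu(x),0\}$. By (A3), the compactness of $\bS\times\cP$ and Lemma \ref{lem:V}, the map $\mu\mapsto g_\mu$ is continuous from $\cP$ to $C(\bS\times{\bf A})$. So
$$
\Gamma(\mu)=\{\lambda\in{\cal M}:\lambda(g_\mu)=0\}
$$
has convex values and a closed graph.

To see that $\Gamma(\mu)\ne\emptyset$, run a best response to $R(\cdot,\mu)$ from any initial law. Let $\lambda_n$ be the average of the laws of $(x_t,a_t)$ over $0\le t<n$. Then $\lambda_n(g_\mu)=0$, and the left side of \eqref{M} at $\lambda_n$ equals $[Ef(x_n)-Ef(x_0)]/n$. Every limit point of $\{\lambda_n\}$ therefore lies in $\Gamma(\mu)$.

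The fixed point theorem now gives $\lambda\in{\cal M}$ such that $\lambda\in\Gamma(\pi)$, where $\pi$ is the first marginal of $\lambda$. Let $p$ be the density of $\lambda(\cdot,a_1)$ with respect to $\pi$. By \eqref{M}, $\pi$ is invariant for $p$. Since $\lambda(g_\pi)=0$, a change of $p$ on a $\pi$-null set makes it a best response to $R(\cdot,\pi)$. Finally apply Lemma \ref{lem:red}. \qed

\begin{remark}\label{rem:limit}
In \cite{HM19} an equilibrium requires the law of $x_t$, under a best response to $R(\cdot,\mu)$, to converge to $\mu$, possibly only weakly. The averaging above then gives an element of $\Gamma(\mu)$ with first marginal $\mu$. So such a $\mu$ is an equilibrium distribution in our sense.
\end{remark}

\section{Comparison Theorems and Uniqueness}
\label{sec:uni}

\subsection{Comparison theorems}

The first comparison theorem orders the invariant distributions of threshold policies, although the closed-loop chains need not be monotone or regenerative.

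\begin{theorem}\label{thm:order}
Let $p$ be a threshold policy and $p'$ any policy, with invariant distributions $\pi$ and $\pi'$.

i) If $\pi'(p')\le\pi(p)$, then $\pi\lest\pi'$.

ii) If $p'$ is a threshold policy and $p'\le p$, then $\pi\lest\pi'$. In particular, a threshold policy has at most one invariant distribution.
\end{theorem}

\proof i) Let $p=(\theta,q)$ and $f\in\cI$. From \eqref{K},
$$
K_\theta f(x)-P_{p'}f(x)-p'(x)\Delta f(\theta)=
\begin{cases}
p'(x)\,[\Delta f(x)-\Delta f(\theta)],&x\le\theta,\\
(1-p'(x))\,[\Delta f(\theta)-\Delta f(x)],&x>\theta.
\end{cases}
$$
The right side is nonpositive because $\Delta f$ is increasing, and it vanishes identically when $p'$ is replaced by $p$. Integrate with respect to $\pi'$ in the first case and $\pi$ in the second. Since $\Delta f(\theta)\ge0$, we obtain
$$
\pi'(K_\theta f)-\pi'(f)\le\pi'(p')\Delta f(\theta)\le\pi(p)\Delta f(\theta)=\pi(K_\theta f)-\pi(f).
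$$
Thus $(\pi'-\pi)(f)\ge(\pi'-\pi)(K_\theta f)$ for every $f\in\cI$. By Lemma \ref{lem:K} we may iterate, and
$$
(\pi'-\pi)(f)\ge(\pi'-\pi)(K_\theta^nf)\ge K_\theta^nf(0)-K_\theta^nf(1)\longrightarrow0.
$$

ii) Suppose that $\pi'(p')>\pi(p)$. Part i), with the roles of the two policies exchanged, gives $\pi'\lest\pi$. Since $p'$ is increasing, $\pi'(p')\le\pi(p')\le\pi(p)$, a contradiction. Hence $\pi'(p')\le\pi(p)$ and i) applies. \qed

The second comparison theorem concerns best responses. For resetting models we use the following condition on a function $f$:
\begin{equation}\label{weak}
f(y)>f(0)\ \mbox{ for } y>0,\qquad f(y)\ge\rho f(x)+(1-\rho)f(0)\ \mbox{ for } x\le y.
\end{equation}
Every strictly increasing function satisfies \eqref{weak}.

\begin{theorem}\label{thm:resp}
Let $r,r'\in\cI$ be strictly increasing, and put $f=r'-r$. Assume either

a) $f$ is strictly increasing, or

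b) the model is a resetting model, $Q_0(\cdot|0)\ne\delta_0$, and $f$ satisfies \eqref{weak}.

\noindent Let $p$ and $p'$ be best responses for the data $(r,\gamma,\rho)$ and $(r',\gamma',\rho')$, where $0<\gamma'\le\gamma$ and $\rho\le\rho'<1$. Then $p\le p'$.
\end{theorem}

\proof Fix $x$ with $p(x)>0$. By \eqref{br}, $W_x(r)\ge\gamma>0$. We claim that $W_x(f)>0$. Granting this, and writing $W'$ for \eqref{W} with discount factor $\rho'$, we have
$$
W'_x(r')\ge W_x(r')>W_x(r)\ge\gamma\ge\gamma'.
$$
Then $p'(x)=1$ by \eqref{br}, which proves the theorem.

Case a). Since $W_x(r)>0$, \eqref{W} shows that $Q_1(\cdot|x)\ne Q_0(\cdot|x)$. By (A1), $Q_1(\cdot|x)\ltst Q_0(\cdot|x)$. Now \eqref{strict} and \eqref{Wpos} give $W_x(f)\ge\rho\Delta f(x)>0$.

Case b). Subtracting a constant, assume $f(0)=0$. Write $K=K_x$, which is a Markov operator. Regrouping \eqref{Wreset} gives
$$
W_x(f)=\sum_{n=1}^\infty\rho^nb_n,\qquad b_n=K^nf(x)-\rho K^nf(0).
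$$
By Lemma \ref{lem:K}-i), the $n$-step laws of $K$ from $0$ and from $x$ are the laws of some random variables $X_n\le Y_n$. Hence $b_n=E[f(Y_n)-\rho f(X_n)]\ge0$ by \eqref{weak}.

It remains to find one positive term. Let $f^*(y)=\max_{u\le y}f(u)$. Then $f^*\in\cI$, $f^*(0)=0$, $f^*>0$ on $(0,1]$, and $f\ge\rho f^*$. By Lemma \ref{lem:K}-i) and $Q_0(\cdot|0)\ne\delta_0$,
$$
K^nf(0)\ge\rho K^nf^*(0)\ge\rho Kf^*(0)=\rho Q_0f^*(0)>0,\qquad n\ge1.
$$
In the decomposition $b_n=[K^nf(x)-K^nf(0)]+(1-\rho)K^nf(0)$, the bracket tends to zero by Lemma \ref{lem:K}-ii) applied to $r$ and $r'$. So $b_n>0$ for large $n$. \qed

\subsection{Uniqueness}

We introduce two alternative hypotheses on the cost. The first is the condition of strictly increasing differences.

\medskip
(H1) If $\mu\ltst\nu$, then $R(\cdot,\nu)-R(\cdot,\mu)$ is strictly increasing.

(H2) The model is a resetting model, and if $\mu\ltst\nu$, then $R(\cdot,\nu)-R(\cdot,\mu)$ satisfies \eqref{weak}.

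\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and either (H1) or (H2). Let $\gamma>0$.

i) There is exactly one equilibrium distribution $\pi$, and it is attained by a threshold policy.

ii) All stationary equilibria have the same value function and the same effort rate. In a regular resetting model their policies agree $\pi$-almost everywhere.

iii) If $\pi'$ is an equilibrium distribution for an effort cost $\gamma'\in(0,\gamma]$ and a discount factor $\rho'\in[\rho,1)$, then $\pi'\lest\pi$.
\end{theorem}

\proof Let $(p,\pi)$ and $(p',\pi')$ be any equilibria for $(\gamma,\rho)$ and $(\gamma',\rho')$. We first show that $\pi'\lest\pi$. By Lemma \ref{lem:red} we may take $p$ and $p'$ to be threshold policies.

In a resetting model with $Q_0(\cdot|0)=\delta_0$, the measure $\delta_0$ is invariant for every policy. Theorem \ref{thm:order}-ii) then gives $\pi=\pi'=\delta_0$. We exclude this case from now on.

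Suppose that $\pi'\lest\pi$ fails. By Theorem \ref{thm:order}-ii), $p\le p'$ fails too. Threshold policies are comparable, so $p'\le p$, and the same theorem gives $\pi\ltst\pi'$. By (H1) or (H2), Theorem \ref{thm:resp} applies to $r=R(\cdot,\pi)$ and $r'=R(\cdot,\pi')$. It gives $p\le p'$, a contradiction.

This proves iii). Taking $(\gamma',\rho')=(\gamma,\rho)$ and exchanging the two equilibria gives $\pi=\pi'$. Together with Theorem \ref{thm:ex}, this proves i).

For ii), let $(p,\pi)$ and $(p',\pi)$ be two equilibria with arbitrary policies. By Lemma \ref{lem:V} they have the same $V$ and $D$. Invariance gives
$$
\pi(p\,\Delta V)=\pi(Q_0V-V)=\pi(p'\Delta V).
$$
The two policies agree outside $\{D=0\}$, and on that set $\Delta V=\gamma/\rho>0$. Hence $\pi(p)=\pi(p')$. In a regular model $\{D=0\}$ has at most one point, so $p=p'$ $\pi$-almost everywhere. \qed

If $R(x,\mu)=R_1(x)R_2(\bar\mu)$ with strictly increasing factors, then (H1) holds by \eqref{strict}. In view of Remark \ref{rem:limit}, Theorem \ref{thm:main} contains the uniqueness assertions of \cite[Theorem 7]{HM17} and \cite[Corollary 1]{HM19}.

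\begin{example}
{\rm The cost $R(x,\mu)=\int e^{x(1+y)}\mu(dy)$ satisfies (A3) and (H1). It is not a product and does not depend on $\mu$ through the mean alone.

Next let $R(x,\mu)=x+\bar\mu\,\phi(x)$, where $\phi(x)=x(2c-x)$ and $(1+\sqrt{1-\rho})^{-1}\le c<1$. Then $\partial_xR\ge2c-1>0$, so (A3) holds. The function $\phi$ increases strictly on $[0,c]$, and on $[c,1]$ it satisfies $\phi\ge2c-1\ge\rho c^2=\rho\max\phi$. So (H2) holds in any resetting model. However, (H1) fails, since $\phi$ decreases on $[c,1]$.}
\end{example}

For regular models we can say exactly when randomization is needed. Put $\nu_0=Q_0(\cdot|0)$ and
$$
\pi^q=\frac{\delta_0+(1-q)\nu_0}{2-q},\qquad
\gamma_0(\mu)=W_0(R(\cdot,\mu))=\rho\int[R(y,\mu)-R(0,\mu)]\,\nu_0(dy).
$$
Since $\nu_0(\{0\})=0$, the measure $\pi^q$ is invariant for the policy $(0,q)$.

\begin{corollary}
In a regular resetting model satisfying (A3) and (H2), an equilibrium with a nonrandomized policy exists if and only if $\gamma\notin(\gamma_0(\delta_0),\gamma_0(\pi^0))$.
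\end{corollary}

\proof By (H2), the continuous function $q\mapsto\gamma_0(\pi^q)$ is strictly decreasing, and $\pi^1=\delta_0$. So $\gamma$ lies in the stated interval exactly when $\gamma=\gamma_0(\pi^q)$ for some $q\in(0,1)$. In that case $(0,q)$ and $\pi^q$ form an equilibrium by Lemma \ref{lem:W}. Since $\pi^q(\{0\})>0$, Theorem \ref{thm:main}-ii) shows that every equilibrium randomizes at $0$.

Conversely, suppose that every equilibrium randomizes, and take one with a threshold policy $(\theta,q)$. Then $0<q<1$, so $D(\theta)=0$. Also $\pi(\{\theta\})>0$, for otherwise $q$ could be replaced by $1$. The kernels have no atoms in $(0,1)$, and $\theta=1$ would give $\pi(\{1\})=(1-q)\pi(\{1\})$. Hence $\theta=0$. Then $\pi=\pi^q$ by Theorem \ref{thm:order}-ii), and $\gamma=\gamma_0(\pi^q)$ by \eqref{br}. \qed

By comparison, \cite[Corollary 1]{HM19} assumes $\gamma>\max_\mu\gamma_0(\mu)$.

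\begin{remark}
Adding a continuous function of $\mu$ to $R$ changes no best response, so uniqueness does not require $R$ to increase with the mean field. Nor is that property sufficient. The cost $x+\bar\mu-x\bar\mu/2$ is strictly increasing in both $x$ and $\bar\mu$, but in a regular model it gives $0<\gamma_0(\pi^0)<\gamma_0(\delta_0)$. For $\gamma=\gamma_0(\pi^0)$, both $\delta_0$ and $\pi^0$ are equilibrium distributions.
\end{remark}

\section{Necessity of the Assumptions}
\label{sec:nec}

\subsection{The conditions on the cost}

Fix $\rho\in(0,1)$. Let $F(x,z)$ be continuous on $\bS\times\bS$ and strictly increasing in $x$.

\begin{theorem}\label{thm:nec1}
The following statements are equivalent.

i) $F(\cdot,z_2)-F(\cdot,z_1)$ is strictly increasing whenever $z_1<z_2$.

ii) For all $(Q_0,Q_1)$ satisfying (A1)--(A2) and all $\gamma>0$, the game with $R(x,\mu)=F(x,\bar\mu)$ has exactly one equilibrium distribution.
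\end{theorem}

\proof By \eqref{strict}, i) implies (H1), and ii) follows from Theorem \ref{thm:main}.

Suppose that i) fails. Then for some $x<y$ the positive continuous function $g(z)=F(y,z)-F(x,z)$ is not strictly increasing on $\bS$, and hence not on $(0,1)$. Choose $0<z'<z''<1$ with $g(z')\ge g(z'')$. Divide $[z',z'']$ into $n$ equal parts. One part $[z_1,z_2]$ satisfies $g(z_1)\ge g(z_2)$. If $n$ is large, both
$$
\epsilon=\frac{z_2-z_1}{y-x}\qquad\mbox{and}\qquad u=\frac{z_1-\epsilon x}{1-\epsilon}
$$
belong to $(0,1)$. The measures
$$
\eta_1=(1-\epsilon)\delta_u+\epsilon\delta_x,\qquad \eta_0=(1-\epsilon)\delta_u+\epsilon\delta_y
$$
have means $z_1$ and $z_2$, respectively. Let $Q_k(\cdot|v)=\eta_k$ for all $v$. Then (A1)--(A2) hold. Since $K_\theta$ maps every function to a constant, $W_\theta(F(\cdot,z))=\rho\epsilon g(z)$ for all $\theta$. Take $\gamma=\rho\epsilon g(z_2)$. By \eqref{br}, $p\equiv1$ with $\eta_1$ and $p\equiv0$ with $\eta_0$ are both equilibria. \qed

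The hypothesis of \cite{HM17,HM19} is preserved when $R_2$ is replaced by $R_2\circ h$, where $h:\bS\to\bS$ is continuous and strictly increasing. The next theorem identifies the largest class of costs that has this invariance and guarantees uniqueness in resetting models.

\begin{theorem}\label{thm:nec2}
The following statements are equivalent.

i) $F(\cdot,z_2)-F(\cdot,z_1)$ satisfies \eqref{weak} whenever $z_1<z_2$.

ii) For every resetting model satisfying (A1)--(A2), every $\gamma>0$ and every continuous strictly increasing $h:\bS\to\bS$, the game with $R(x,\mu)=F(x,h(\bar\mu))$ has exactly one equilibrium distribution.

\noindent If the second inequality of \eqref{weak} fails for some $z_1<z_2$, then ii) fails already for a regular model, with two equilibria in nonrandomized policies whose thresholds lie in $(0,1)$.
\end{theorem}

\proof See Appendix B. \qed

\subsection{The conditions on the dynamics}

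Assumption (A2) is necessary for uniqueness at all effort costs. Indeed, a solution of \eqref{dp} with $\gamma>0$ satisfies $\|V\|\le\|R\|/(1-\rho)$. If $\gamma>2\rho\|R\|/(1-\rho)$, then $p\equiv0$ is a best response to every mean field. Every invariant distribution of $Q_0$ is then an equilibrium distribution.

Appendix C gives two games with the product cost $x(1+\bar\mu)$ and two equilibrium distributions. The first is a resetting model that satisfies all our assumptions except the stochastic monotonicity of $Q_0$. The second has three ordered actions, satisfies (A2), and satisfies (A1) for each pair of consecutive actions.

\section{Conclusion}
\label{sec:con}

Under (A1)--(A3), strictly increasing differences of the cost give a unique stationary equilibrium distribution in a binary action game. For interaction through the mean, no weaker condition works for all admissible kernels and effort costs. In resetting models the condition relaxes to \eqref{weak}, which is exact once increasing rescalings of the mean are admitted. We have not determined the exact condition for resetting models without rescaling, and we have not treated time-dependent equilibria.

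\section*{Appendix A: Proofs of the Technical Lemmas in Section \ref{sec:se}}

{\it Proof of Lemma \ref{lem:red}.} If $D$ has no zero, it has constant sign, and $p\equiv0$ or $p\equiv1$. Otherwise $\{D=0\}$ is an interval $J=[a,b]$, and $p$ equals $0$ to the left of $J$ and $1$ to the right.

For $x<y$ in $J$ set
$$
\eta=\tfrac12[Q_0(\cdot|x)+Q_1(\cdot|y)],\qquad \eta'=\tfrac12[Q_0(\cdot|y)+Q_1(\cdot|x)].
$$
Then $\eta'(f)-\eta(f)=\frac12[\Delta f(y)-\Delta f(x)]$. By (A1), $\eta\lest\eta'$. Moreover $\eta(V)=\eta'(V)$, because $D(x)=D(y)$. Since $V$ is strictly increasing, \eqref{strict} gives $\eta=\eta'$. Thus $\Delta f$ is constant on $J$ for every $f\in C(\bS)$.

Let $c=\int_Jp\,d\pi$ and $\theta=\inf\{u\in J:\pi((u,b])\le c\}$. Then $\pi((\theta,b])\le c\le\pi([\theta,b])$. So we can choose $q\in[0,1]$ such that $\tilde p=(\theta,q)$ satisfies $\int_J\tilde p\,d\pi=c$. This policy agrees with $p$ outside $J$. It is therefore a best response, and $\pi(\tilde p)=\pi(p)$. Since $\Delta f$ is constant on $J$, we also have $\pi(\tilde p\,\Delta f)=\pi(p\,\Delta f)$. Hence $\pi(P_{\tilde p}f)=\pi(P_pf)=\pi(f)$. \qed

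\noindent{\it Proof of Lemma \ref{lem:K}.} i) Both terms in \eqref{K} belong to $\cI$. Since $0\le\Delta f(x\wedge\theta)\le\Delta f(x)$,
$$
f(0)\le Q_1f\le K_\theta f\le Q_0f\le f(1).
$$

ii) By (A1), $Q_0=Q_1+\Delta$ preserves $\cI$. So does $Q_0-K_\theta$, because
$$
(Q_0-K_\theta)f=\max\{\Delta f-\Delta f(\theta),0\},\qquad f\in\cI.
$$
The identity
$$
Q_0^{n+1}f-K_\theta^{n+1}f=Q_0(Q_0^nf-K_\theta^nf)+(Q_0-K_\theta)K_\theta^nf
$$
now shows by induction that $Q_0^nf-K_\theta^nf\in\cI$. Consequently
$$
0\le K_\theta^nf(1)-K_\theta^nf(0)\le Q_0^nf(1)-Q_0^nf(0).
$$
For each $g\in\cI$, the sequence $Q_0^ng(0)$ increases and $Q_0^ng(1)$ decreases. Since $\cP$ is compact and $\cI$ separates its points, the $n$-step laws of $Q_0$ from $0$ and from $1$ converge weakly. Both limits are invariant by weak continuity, so they coincide by (A2). Hence $Q_0^nf(1)-Q_0^nf(0)\to0$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:nec2}}

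If i) holds, then $F(x,h(\bar\mu))$ satisfies (H2) by \eqref{strict}, and Theorem \ref{thm:main} gives ii). For the converse we treat the two inequalities in \eqref{weak} separately.

\medskip
{\it Case 1: the first inequality fails.} For some $y>0$, the positive continuous function $g(s)=F(y,s)-F(0,s)$ is not strictly increasing. So there are $0<s_1<s_2<1$ with $g(s_1)\ge g(s_2)$. Take
$$
Q_0(\cdot|u)=\delta_{y+(1-y)u},\qquad \gamma=\rho g(s_2),
$$
and choose $h$ with $h(0)=s_1$ and $h(y/2)=s_2$. Assumptions (A1)--(A2) hold. By Lemma \ref{lem:W}-ii) and \eqref{Wreset},
$$
W_x(F(\cdot,s))\ge W_0(F(\cdot,s))=\rho g(s),\qquad x\in\bS.
$$
By \eqref{br}, the policy $(0,1)$ with $\delta_0$ and the policy $(0,0)$ with $(\delta_0+\delta_y)/2$ are both equilibria.

\medskip
{\it Case 2: the second inequality fails.} By continuity there are $0<x<y<1$ and $0<s_1<s_2<1$ such that $f=F(\cdot,s_2)-F(\cdot,s_1)$ satisfies
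$$
f(y)-\rho f(x)-(1-\rho)f(0)<0.
$$

{\it Step 1: a deterministic kernel with $W_\theta(f)<0$.} For $n>1/(y-x)$ put $u_0=0$, $u_k=x+k/n^2$ for $1\le k\le n$, and $u_{n+1}=y$. Let $T$ be the piecewise linear function with $T(u_k)=u_{k+1}$ for $0\le k\le n$ and $T(1)=1$. It is strictly increasing, and $u<T(u)<1$ for $u<1$.

Take $Q_0(\cdot|u)=\delta_{T(u)}$ and $\theta=u_n$. Then $K_\theta g(u)=g(T(u\wedge\theta))$. Under this operator the state moves from $\theta$ to $y$ and stays there. From $0$ it visits $u_1,\ldots,u_n$ and then stays at $y$. By \eqref{Wreset},
$$
W_\theta(f)=\sum_{k=0}^n\rho^{k+1}[f(y)-f(u_k)]\ \longrightarrow\ \frac{\rho}{1-\rho}\big[f(y)-\rho f(x)-(1-\rho)f(0)\big]
$$
as $n\to\infty$. Fix $n$ so that $W_\theta(f)<0$.

{\it Step 2: a regular kernel with $W_\theta(f)<0$.} Let $U$ be uniform on $[0,1]$. For $0<\epsilon<1$ define
$$
Q_0^\epsilon g(u)=(1-\epsilon)\,Eg\big(T(u)+\epsilon U(1-T(u))\big)+\epsilon\,Eg\big(u+U(1-u)\big).
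$$
Both arguments of $g$ are continuous and almost surely strictly increasing in $u$, and both lie in $[u,1]$. For $u<1$ the kernel has a density that is at least $\epsilon$ on $(u,1)$. So it defines a regular resetting model.

For each $g\in C(\bS)$ we have $Q_0^\epsilon g\to g\circ T$ uniformly as $\epsilon\to0$. The associated operators $K_\theta$ have norm one, so each of their powers converges strongly to the corresponding power in Step 1. By dominated convergence in \eqref{Wreset}, $W_\theta(f)<0$ for small $\epsilon$. Fix such an $\epsilon$.

{\it Step 3: two equilibria.} For this kernel put $w(u,s)=W_u(F(\cdot,s))$. It is continuous and strictly increasing in $u$ by Lemma \ref{lem:W}. It is continuous in $s$, since \eqref{Wreset} gives $|W_u(g)|\le2\rho\|g\|/(1-\rho)$. Set $\gamma=w(\theta,s_1)$. By Step 2, $\gamma>w(\theta,s_2)\ge0$. For $\theta'\in(\theta,1)$ close to $\theta$,
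$$
w(\theta',s_2)<\gamma<w(\theta',s_1).
$$
So $w(\theta',s')=\gamma$ for some $s'\in(s_1,s_2)$. By \eqref{br}, the policies $(\theta,1)$ and $(\theta',1)$ are best responses to $F(\cdot,s_1)$ and $F(\cdot,s')$, respectively.

Under either policy, and from any state, the chain visits $0$ within the next two steps with probability at least $\epsilon(1-\theta')$. The return time to $0$ thus has finite mean. The normalized occupation measures of an excursion from $0$ give invariant distributions $\pi$ and $\pi'$, each with an atom at $0$. Since $Q_0^\epsilon$ has no atom at $0$, invariance yields
$$
\pi(\{0\})=\pi([\theta,1]),\qquad \pi'(\{0\})=\pi'([\theta',1]),\qquad
\pi([\theta,\theta'))\ge\epsilon(\theta'-\theta)\pi(\{0\})>0.
$$
These relations exclude $\pi=\pi'$. By Theorem \ref{thm:order}-ii) and \eqref{strict}, the means $z$ of $\pi$ and $z'$ of $\pi'$ satisfy $z<z'$. Since $0<s_1<s'<1$, we can choose $h$ with $h(z)=s_1$ and $h(z')=s'$. Then $\pi$ and $\pi'$ are both equilibrium distributions. \qed

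\section*{Appendix C: Two Counterexamples}

In both examples $R(x,\mu)=x(1+\bar\mu)$. The kernels are specified on a finite set $E\subset\bS$ containing $0$ and $1$, are supported on $E$, and are extended to $\bS$ by linear interpolation in $x$. They are then weakly continuous, and monotonicity properties on $E$ carry over to $\bS$. Invariant distributions are supported on $E$, so only the actions on $E$ need to be checked.

Action $a_k$ has effort cost $\rho c_k$, with $c_0=0$. For a population mean $z$, the dynamic programming equation is
$$
V(x)=(1+z)x+\rho\min_k\{Q_kV(x)+c_k\}.
$$
Hence $V(x)\to(1+z)x$ uniformly as $\rho\to0$. If one action is the unique minimizer of
$$
L_k(x,z)=(1+z)\int y\,Q_k(dy|x)+c_k,
$$
it is therefore optimal at $x$ for all small $\rho$. Each example involves finitely many pairs $(x,z)$, and we take $\rho$ small enough for all of them.

\begin{example}[a kernel that is not monotone]
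{\rm Let $E=\{0,\frac1{10},\frac12,1\}$, $Q_1(\cdot|x)=\delta_0$ and $c_1=1.23$. Under $Q_0$ the state moves along $0\to\frac12\to1\to\frac1{10}$. From $\frac1{10}$ it goes to $0$ with probability $\frac17$ and otherwise stays.

The only invariant distribution of $Q_0$ has weights $(1,7,1,1)/10$ on $E$ and mean $0.22$. For $z=0.22$ we have $L_0\le1.22<L_1$ everywhere. So this distribution, with permanent inaction, is an equilibrium.

For $z=\frac14$ we have $L_0=1.25>L_1$ at $x=\frac12$, and $L_0\le0.625<L_1$ elsewhere on $E$. The best response leaves $(\delta_0+\delta_{1/2})/2$ invariant. This measure has mean $\frac14$, so it is a second equilibrium distribution.}
\end{example}

\begin{example}[three actions]
{\rm Let $E=\{0,\frac12,1\}$ and
$$
Q_0(\cdot|0)=\tfrac34\delta_0+\tfrac14\delta_{1/2},\qquad
Q_0(\cdot|\tfrac12)=\tfrac14\delta_0+\tfrac34\delta_1,\qquad Q_0(\cdot|1)=\delta_1.
$$
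Define $Q_1$ as in Example \ref{ex:repair} with $Z\equiv\frac12$, and let $Q_2(\cdot|x)=\delta_0$. The pairs $(Q_0,Q_1)$ and $(Q_1,Q_2)$ satisfy (A1), and $Q_0$ satisfies (A2). Take $c_1=0.46$ and $c_2=1$.

At $x=0$ the unique minimizer is $a_0$ for every $z$. At the other states the triples $(L_0,L_1,L_2)$, rounded to four decimals, are
$$
\begin{array}{c|cc}
 & x=1/2 & x=1\\ \hline
z=5/23 & (0.9130,\ 0.9165,\ 1) & (1.2174,\ 1.0687,\ 1)\\
z=1/4 & (0.9375,\ 0.9288,\ 1) & (1.2500,\ 1.0850,\ 1).
\end{array}
$$
The best responses on $E$ are thus $(a_0,a_0,a_2)$ and $(a_0,a_1,a_2)$. Their invariant distributions have weights $(16,4,3)/23$ and $(1,1,0)/2$, with means $5/23$ and $1/4$. Both are equilibrium distributions.}
\end{example}

\end{document}
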